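# A short proof of the stability theorem for EWA learning in symmetric 2 × 2 games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which fixed points of a learning rule are stable? For deterministic Experience-Weighted Attraction (EWA) learning with positive memory loss in symmetric 2 × 2 games, Pangallo, Sanders, Galla and Farmer answered this question when dominance is zero or very strong. Their proof combines eigenvalues, Taylor expansions and asymptotic estimates. We replace all three by one inequality: the larger of the two players' distances from the fixed point decreases at every step.

The shorter proof gives more. With zero dominance it covers every value of the coordination parameter, strong dominance becomes an explicit condition, and each stable fixed point comes with an explicit region of attraction. A separate argument shows that any 2 × 2 game has at most three interior fixed points under this dynamics, and that when there are three, exactly the outer two are stable.

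**Key Words:** EWA Learning, Stability, Lyapunov Function, Pitchfork Bifurcation.

**JEL Class.:** C62, C73, D83.

## 1 Introduction

When do two learning players settle down, and how much calculation does it take to find out? Pangallo, Sanders, Galla and Farmer (2017), henceforth PSGF, organize the outcomes of EWA learning (Camerer and Ho, 1999) in 2 × 2 games into a taxonomy. Much of it is numerical. Its main theorem, their Proposition 2, concerns symmetric games and has three parts:

1. With zero dominance and weak coordination, the unique fixed point is stable.
2. As coordination grows, a supercritical pitchfork bifurcation occurs. Just above the threshold, and again in the limit of infinite coordination, the two lateral fixed points are stable and the central one is unstable.
3. With very strong dominance, the unique fixed point is stable.

The original proof derives a stability condition from the Jacobian. That condition involves the position of the fixed point, which has no closed form, so each regime needs its own approximation. Near the threshold, the fixed point equation is expanded to third order and the stability condition to second order. Far from it, exponential asymptotics are used. The range in between is left to numerics.

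We show that there is no need to approximate the fixed point. In log-odds coordinates, each player moves to a weighted average of her current strategy and her logit response to the opponent. Suppose that this response, a function of one variable, brings points closer to a number $m$. Then learning brings the pair of players closer to $(m,m)$ in the maximum norm. Each part of the theorem follows by choosing an interval on which this happens.

The whole proof is in Appendix B. It also covers the intermediate range, and the threshold itself, where linearization is inconclusive. For completeness we give short proofs of the mathematical content of Propositions 1 and 3 of PSGF. We do not address their simulation results on chaos, noise or the frequency of the classes of games.

**Related literature** The only earlier proof that we know of the theorem for this map is that of PSGF. Our numbering and comparisons refer to their working paper, later published in revised form (Pangallo et al., 2022).

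The closest other work is by Kianercy and Galstyan (2012), who study the continuous-time analogue. They find up to three rest points and a pitchfork bifurcation. Their stability arguments use eigenvalues and the absence of cycles in area-contracting planar flows, and the latter does not carry over to maps. Zhuang et al. (2013) apply linear stability analysis to iterated logit responses without memory. Gavin et al. (2024) treat logit learning in two-strategy population games through the $r$-Lambert function.

Our tools are classical. The scalar equation $m=k\tanh m$ is that of the Curie–Weiss model, and its roots and their stability are analysed in an economic setting by Brock and Durlauf (2001). Cominetti et al. (2010) use contraction in the maximum norm for logit learning with a small intensity of choice, and Wang (2026) gives recent contraction criteria for logit fixed points. Deducing convergence from a strictly decreasing distance is Lyapunov's method, as in Edelstein (1962). Our contribution is to notice that one such comparison, made with the fixed point alone, yields the entire theorem, including the regime with several fixed points.

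**Organization of the paper** Sections 2 and 3 introduce the games and the dynamics. Section 4 states the main result, Section 5 drops symmetry, and Section 6 sums up. Proofs are in the appendices. Propositions 1–3 are numbered as in PSGF.

## 2 Classes of 2 × 2 games

Players Row and Column have the payoff matrix

$$\begin{pmatrix} a,e & b,g\\ c,f & d,h\end{pmatrix}.$$

Following PSGF, set

$$A=\tfrac14(a+d-b-c),\qquad B=\tfrac14(a+b-c-d),$$

$$C=\tfrac14(e+h-f-g),\qquad D=\tfrac14(e+f-g-h).$$

The parameters $A,C$ measure coordination, and $B,D$ measure dominance. We call the game *symmetric* if $A=C$ and $B=D$. We call it *generic* if $|A|\ne|B|$ and $|C|\ne|D|$, which means that best responses to pure strategies are unique.

Say that Row *matches* if $a>c$ and $d>b$, and *mismatches* if both inequalities are reversed. The corresponding inequalities for Column are $e>g$ and $h>f$. A generic game is:

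- a **coordination game** if both players match;
- an **anticoordination game** if both mismatch;
- a **discoordination game** if one matches and the other mismatches;
- **dominance-solvable** otherwise, since some player then has a strictly dominant strategy.

**Proposition 1.** *A generic game is dominance-solvable if and only if $|B|>|A|$ or $|D|>|C|$. In particular, it is so whenever $|BD|>|AC|$. Any other generic game is a coordination game if $A,C>0$, an anticoordination game if $A,C<0$, and a discoordination game if $AC<0$.*

Appendix A gives the proof. The products $AC$ and $|BD|$ alone do not determine the class: take $A=C=1$, $D=0$, and compare $B=0$ with $B=2$.

## 3 The learning model

### 3.1 Deterministic EWA

Let $x$ and $y$ be the probabilities with which Row and Column play strategy 1. Throughout, the memory loss satisfies $0<\alpha\le1$ and the intensity of choice satisfies $\beta>0$. Row's expected payoff from strategy 1 minus that from strategy 2 is $2(A(2y-1)+B)$. Her deterministic EWA update is

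$$x'=\frac{x^{1-\alpha}E(y)}{x^{1-\alpha}E(y)+(1-x)^{1-\alpha}},\qquad E(y)=e^{2\beta(A(2y-1)+B)}. \tag{1}$$

Column updates simultaneously by the same rule, with $x,y$ exchanged and $C,D$ in place of $A,B$. The further EWA parameter $\kappa\in[0,1]$ only multiplies $\beta$ by the positive constant $1-(1-\alpha)(1-\kappa)$, which we absorb into $\beta$.

### 3.2 Transformed coordinates

For $0<x,y<1$ we use the coordinates of PSGF, $u=\frac12\ln\frac{x}{1-x}$ and $v=\frac12\ln\frac{y}{1-y}$. Thus $2x-1=\tanh u$ and $2y-1=\tanh v$. Put $r=\beta/\alpha$. Taking log-odds in (1) gives the map

$$T(u,v)=(1-\alpha)\,(u,v)+\alpha\,\big(F(v),G(u)\big) \tag{2}$$

of $\mathbb R^2$, where

$$F(s)=r(A\tanh s+B),\qquad G(s)=r(C\tanh s+D).$$

Except in Section 4.2 and Appendix C, fixed points and orbits are those of $T$, so they lie in the interior of the strategy space. The fixed points are the solutions of $u=F(v)$, $v=G(u)$.

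A fixed point is *stable* if orbits that start near it stay near it and converge to it (asymptotic stability). It is *unstable* if the first of these two properties fails.

## 4 Fixed point analysis

### 4.1 Symmetric games

In a symmetric game $F=G$, and this single function governs the dynamics.

**Proposition 2 (main result).** *Let the game be symmetric, with $0<\alpha\le1$ and $\beta>0$, and put $k=r|A|$.*

*(i) If $B=0$ and $k\le1$, the origin is the only fixed point. It is stable and attracts every orbit.*

*(ii) If $B=0$ and $k>1$, there are exactly three fixed points. The origin is unstable. The lateral fixed points are $\pm(m,\,m\operatorname{sgn}A)$, where $m$ is the positive solution of $m=k\tanh m$. Each is stable and attracts the whole open quadrant that contains it. They branch continuously from the origin at $k=1$, in a supercritical pitchfork bifurcation.*

*(iii) If $|B|>|A|$ and*

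$$k<\cosh^2\!\big(r(|B|-|A|)\big), \tag{3}$$

*there is exactly one fixed point. It is stable and attracts every orbit. Condition (3) holds for every $r$ if $|B|\ge2|A|$, and for all large $r$ in any given game with $|B|>|A|$.*

Appendix B gives the proof. PSGF state (ii) in the limits $k\to1^+$ and $k\to\infty$. They state (iii) for $r|B|\to\infty$ with $B$ much larger than $A$ in magnitude. Proposition 2 contains all these cases. They express stability through eigenvalues, and Remark B.1 confirms the result in that form too.

### 4.2 Profiles of pure strategies

Pure strategies lie at infinity in the coordinates $(u,v)$, so here we return to (1).

**Proposition 3.** *In any game with $0<\alpha<1$, the four profiles of pure strategies are fixed points of the map $(x,y)\mapsto(x',y')$. At each of them, the matrix of one-sided partial derivatives has infinite diagonal entries and zero off-diagonal entries.*

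Appendix C gives the proof. The restriction $\alpha<1$, implicit in PSGF, is necessary: for $\alpha=1$ the map is smooth and does not fix these profiles.

## 5 Extensions

We now consider arbitrary games. This section is not needed for Proposition 2. When there are three fixed points, we order them by their first coordinate and call the middle one central.

**Proposition 4.** *Consider any 2 × 2 game, with $0<\alpha\le1$ and $\beta>0$.*

*(i) If $AC>0$, there are one, two or three fixed points. If there is only one, it is stable and attracts every orbit. If there are three, the lateral ones are stable and the central one is unstable.*

*(ii) If $AC\le0$, there is exactly one fixed point $(u^\star,v^\star)$. It is stable if*

$$\beta^2|AC|<\alpha(2-\alpha)\cosh^2u^\star\cosh^2v^\star, \tag{4}$$

*and unstable if the opposite strict inequality holds.*

*(iii) Fix $\alpha$ and a generic game. For small $\beta$ there is a unique fixed point. It is stable and tends to $x=y=\frac12$ as $\beta\to0$. For large $\beta$, with limits taken in the coordinates $(x,y)$ as $\beta\to\infty$:*

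- *a dominance-solvable game has a unique fixed point, which is stable and tends to the Nash Equilibrium (NE);*
- *a coordination or anticoordination game has two stable fixed points tending to the pure NE, and an unstable one tending to the mixed NE;*
- *a discoordination game has a unique fixed point, which is unstable and tends to the mixed NE.*

Appendix D gives the proof. The possible numbers of fixed points in (i) and (ii) were found by Kianercy and Galstyan (2012), whose rest points solve the same equations. PSGF derive the threshold (4) for $C=-A$, $D=-B$. Part (iii) is the fixed point content of their taxonomy.

## 6 Conclusion

In symmetric games, EWA averages the current strategies with the players' logit responses. A point that the response function draws closer is therefore an attractor of the two-player dynamics. This proves the stability theorem of PSGF without approximating any fixed point, and removes its restriction to limiting regimes. The argument does not describe what happens after stability is lost in discoordination games, where their simulations show cycles and chaos.

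## A Proof of Proposition 1

We have $a-c=2(A+B)$ and $d-b=2(A-B)$. If $|B|>|A|$, these numbers have opposite signs, so Row has a strictly dominant strategy. If $|B|<|A|$, both have the sign of $A$, so Row matches for $A>0$ and mismatches for $A<0$. The same holds for Column, because $e-g=2(C+D)$ and $h-f=2(C-D)$. Finally, $|BD|>|AC|$ forces $|B|>|A|$ or $|D|>|C|$. ∎

## B Proof of Proposition 2

We use only formula (2), with $G=F$.

**Lemma B.1.** *Let $I$ be a closed interval, possibly unbounded, with $F(I)\subseteq I$. Let $m$ be an interior point of $I$ such that $F(m)=m$ and*

$$|F(s)-m|<|s-m|\qquad\text{for all } s\in I,\ s\ne m.$$

*Then $(m,m)$ is a stable fixed point and attracts every orbit that starts in $I\times I$.*

*Proof.* Since $I$ is convex, $T$ maps $I\times I$ into itself. For $z=(u,v)\in I\times I$, let $V(z)=\max(|u-m|,|v-m|)$. If $V(z)>0$, both $|F(u)-m|$ and $|F(v)-m|$ are smaller than $V(z)$, so

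$$V(Tz)\le(1-\alpha)V(z)+\alpha\max\big(|F(u)-m|,|F(v)-m|\big)<V(z). \tag{5}$$

Hence orbits that start near $(m,m)$ stay near it. Along any orbit in $I\times I$, $V$ decreases to a limit $\ell$. The orbit is bounded, so it has an accumulation point $w\in I\times I$. By continuity $V(Tw)=V(w)=\ell$, and (5) forces $\ell=0$. ∎

*Proof of Proposition 2.* When $B=0$, the substitution $v\mapsto-v$ changes the sign of $A$ in (2) and nothing else. In (i) and (ii) we may therefore assume $A\ge0$, so that $F(s)=k\tanh s$.

*(i)* For $s\ne0$ we have $|F(s)|\le|\tanh s|<|s|$. Apply the lemma with $I=\mathbb R$ and $m=0$. Every orbit converges to the origin, so there is no other fixed point.

*(ii)* Since $\tanh$ is strictly concave on $s>0$, the ratio $s/\tanh s$ increases strictly from $1$ to $\infty$ there. It equals $k$ at exactly one point $m>0$, with $F(s)>s$ on $(0,m)$ and $F(s)<s$ on $(m,\infty)$. As $F$ is strictly increasing and fixes $m$, the value $F(s)$ lies strictly between $s$ and $m$ for every positive $s\ne m$.

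The lemma thus applies to $I=[\varepsilon,\infty)$ for every $0<\varepsilon<m$. So $(m,m)$ is stable and attracts the open positive quadrant. Since $T$ is odd, $(-m,-m)$ is stable and attracts the open negative quadrant. The origin is unstable, because points arbitrarily close to it are carried to $(m,m)$. A fixed point other than the origin satisfies $u=k\tanh v$, so it lies in one of these two quadrants and must be $\pm(m,m)$.

Finally, $k=m/\tanh m$ shows that $m$ is a continuous increasing function of $k$, with $m\to0$ as $k\to1^+$. Two mirror-image stable branches therefore leave the origin exactly where it loses stability. This is the supercritical pitchfork.

*(iii)* Let $t=r(|B|-|A|)>0$. The function $F$ maps $\mathbb R$ into $J=[rB-k,\,rB+k]$, so it has a fixed point $m\in J$. On $J$ we have $|s|\ge t$, and (3) gives

$$|F'(s)|=\frac{k}{\cosh^2s}\le\frac{k}{\cosh^2t}<1.$$

By continuity, $|F'|<1$ on a closed interval $I$ that contains $J$ in its interior. By the mean value theorem, the lemma applies to $I$.

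By (2), each step multiplies the distance of either coordinate from $J$ by at most $1-\alpha$. Every orbit therefore enters $I\times I$ and converges to $(m,m)$, which is consequently the only fixed point.

If $|B|\ge2|A|$, then $k\le t<\cosh^2t$, so (3) holds. In any given game with $|B|>|A|$, it holds for large $r$, because its left side is linear in $r$ and its right side grows exponentially. ∎

**Remark B.1 (the eigenvalue formulation).** PSGF call a fixed point stable when the spectral radius of the Jacobian is at most 1. At a fixed point $(s,s)$ the eigenvalues are $1-\alpha\pm\alpha F'(s)$, so their condition is $|F'(s)|\le1$. At the origin $|F'|=k$. At the lateral fixed points,

$$|F'(\pm m)|=\frac{k}{\cosh^2m}=\frac{2m}{\sinh2m}<1.$$

In (iii) we showed that $|F'(m)|<1$. Every stability assertion of Proposition 2 thus holds in their sense as well. For $B=0$ and $A>0$, the restriction of $T$ to the invariant diagonal also has the usual supercritical pitchfork form, $s\mapsto s+\alpha(k-1)s-\alpha ks^3/3+O(s^5)$.

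**Remark B.2 (two restrictions that cannot be dropped).** In (ii), not every orbit need converge. If $A>0$ and $\alpha k>2-\alpha$, the positive solution of $(2-\alpha)s=\alpha k\tanh s$ gives a 2-cycle $(s,-s)\leftrightarrow(-s,s)$.

In (iii), $|B|>|A|$ alone does not suffice. Take $r=1$, $A=-3$ and $B=1+3\tanh1\approx3.28$. Then $(u,v)=(1,1)$ is a fixed point with $|F'(1)|\approx1.26$, so it is unstable.

## C Proof of Proposition 3

On the edge $x=0$, formula (1) gives $x'=0$ for every $y$, so $\partial x'/\partial y=0$ there. As $x\to0^+$ with $y$ fixed, the difference quotient satisfies $x'/x\sim E(y)\,x^{-\alpha}\to\infty$. Relabelling Row's strategies gives the corresponding statements on the edge $x=1$. Exchanging the players gives them for $y'$. ∎

## D Proof of Proposition 4

We use the standard linearization principle: a fixed point of a $C^1$ map is stable if all eigenvalues of its Jacobian have modulus below 1, and unstable if one has modulus above 1.

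Let $\Psi=F\circ G$. The fixed points of $T$ are the points $(u,G(u))$ with $\Psi(u)=u$. At least one exists, because $\Psi$ is continuous and bounded. The Jacobian of (2) has diagonal entries $1-\alpha$ and off-diagonal entries $\alpha F'(v)$ and $\alpha G'(u)$. Its eigenvalues at a fixed point are therefore

$$\lambda_\pm=1-\alpha\pm\alpha\sqrt{\Psi'(u)},\qquad\text{where}\quad \Psi'(u)=\frac{r^2AC}{\cosh^2u\,\cosh^2G(u)}. \tag{6}$$

In particular, a fixed point is stable if $|\Psi'|<1$ there, and unstable if $\Psi'>1$.

*(i)* In terms of the increasing variable $p=\tanh u$,

$$\ln\Psi'=\ln(r^2AC)+\ln(1-p^2)-2\ln\cosh\big(r(Cp+D)\big).$$

This is strictly concave in $p$, because $\ln(1-p^2)$ is strictly concave and $\ln\cosh$ is convex. (The concavity plays the role of the negative Schwarzian derivative in Singer, 1978.) Hence $\Psi'=1$ at no more than two points. If there are two, then $\Psi'>1$ between them and $\Psi'<1$ outside them.

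By Rolle's theorem, such a point lies strictly between any two fixed points of $\Psi$. So there are at most three fixed points. If there are three, $\Psi'>1$ at the central one and $\Psi'<1$ at the lateral ones.

Now suppose that there is only one fixed point, $(u^\star,v^\star)$. We use a monotonicity argument in the spirit of Milgrom and Roberts (1990). Replacing $v$ by $-v$ if necessary, assume $A,C>0$, so that $F$ and $G$ are strictly increasing. Since $\Psi$ is bounded, $\Psi(u)>u$ for $u<u^\star$ and $\Psi(u)<u$ for $u>u^\star$. Hence, for any $u_-<u^\star<u_+$, the rectangle

$$[u_-,u_+]\times[G(u_-),G(u_+)]$$

is mapped into itself by $(u,v)\mapsto(F(v),G(u))$, and so by $T$. These rectangles include arbitrarily small neighbourhoods of the fixed point, so nearby orbits stay near it.

Every orbit is bounded, because $F$ and $G$ are bounded and $\alpha>0$. Let $\bar u,\bar v$ be the upper limits of its coordinates. Then (2) gives $\bar u\le F(\bar v)$ and $\bar v\le G(\bar u)$. Thus $\bar u\le\Psi(\bar u)$, which implies $\bar u\le u^\star$ and $\bar v\le v^\star$. The lower limits satisfy the reverse inequalities, so the orbit converges.

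*(ii)* Here $\Psi$ is non-increasing, so its fixed point is unique. By (6), $|\lambda_\pm|^2=(1-\alpha)^2+\alpha^2|\Psi'(u^\star)|$. Comparing this with 1 gives (4).

*(iii)* For small $r$ we have $|\Psi'|\le r^2|AC|<1$ everywhere, so the fixed point is unique and stable. It tends to the origin, because $F,G\to0$ uniformly. From now on let $r\to\infty$.

Suppose that the game is dominance-solvable. By Proposition 1, after exchanging the players if necessary, $|B|>|A|$. All values of $\Psi$ lie in the interval $[r(B-|A|),\,r(B+|A|)]$. On this interval

$$|\Psi'|\le\frac{r^2|AC|}{\cosh^2\big(r(|B|-|A|)\big)}\to0.$$

The fixed point is therefore eventually unique and stable. Moreover, $\tanh u^\star\to\operatorname{sgn}B$ and $v^\star/r\to C\operatorname{sgn}B+D\ne0$. In the limit, Row plays her dominant strategy and Column best responds to it.

In the remaining games, $|B|<|A|$ and $|D|<|C|$. The mixed NE $(u_0,v_0)$ is given by $\tanh u_0=-D/C$ and $\tanh v_0=-B/A$. For fixed $u\ne u_0$,

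$$\Psi(u)/r\to A\operatorname{sgn}\big(C(u-u_0)\big)+B.$$

So $\Psi(u)$ tends to infinity with the sign of $AC(u-u_0)$. For each $\varepsilon>0$, the function $\Psi(u)-u$ therefore eventually changes sign on $[u_0-\varepsilon,u_0+\varepsilon]$. This gives a fixed point with $u^\star\to u_0$. Since $A\tanh v^\star+B=u^\star/r\to0$, we also have $v^\star\to v_0$.

If $AC<0$, this is the only fixed point. The right side of (4) stays bounded while the left side diverges, so it is eventually unstable.

If $AC>0$, fix any $L>|u_0|$. Eventually $\Psi(L)>L$ and $\Psi(-L)<-L$. Being bounded, $\Psi$ then has a fixed point above $L$ and another below $-L$. By (i), there are exactly three fixed points, these two are stable, and the central one is unstable. As $L$ is arbitrary, the lateral fixed points satisfy $\tanh u^\star\to\pm1$ and $v^\star/r\to\pm C+D$. The last limit has the sign of $\pm C$, so they tend to the two pure NE. ∎
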